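# Asymptotic Optimality of Passivity-Based Control for Lightly Damped Stochastic Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passivity-based controller is optimal for some performance index that can be constructed afterwards. This paper proves a forward statement, in which the index is prescribed. We consider port-Hamiltonian systems with volume-preserving lossless dynamics on a compact energy band, in the limit of weak damping, weak actuation and weak additive noise. The index has a positive state weight and a quadratic input weight. If it is undiscounted, the band must contain no critical point of the Hamiltonian. The noise may be scalar and need not enter at the ports, provided that it satisfies a controllability condition.

For initial states with bounded density, the optimal cost converges to the mean of a conserved quantity of the lossless motion. Smooth approximations of the passivity-based law with this storage function approach the optimum, and every asymptotically optimal controller follows this law in the limit. Neither integrability nor ergodicity is assumed. If energy is the only conserved quantity and the system is detectable, one scalar adaptation law learns the optimal gain for the undiscounted problem during a single transient. Its excess cost vanishes for small noise and fast learning. For noise-free, controllable, lossless linear systems with energy cost, the same law is asymptotically within a factor $\sqrt{\pi/2}$ of the optimum in every dimension.

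## 1 Introduction

Port-Hamiltonian models separate a physical system into energy storage, lossless interconnection, dissipation and ports. The standard way to control them is to choose a storage function $V$ that the lossless motion conserves and to feed back the associated output, $u=-S^{-1}G^\top\nabla V$ [1,2]. Such laws are inverse optimal [3]. Inverse optimality does not say how they perform for an index chosen in advance.

We study this forward question for the input-state-output port-Hamiltonian system

$$dx=\Big[\big(\tfrac1\varepsilon J(x)-R(x)\big)\nabla H(x)+G(x)u\Big]dt+\sqrt{2\nu}\,\Sigma\,dB,\qquad y=G^\top\nabla H, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $B$ is a Brownian motion and $\Sigma$ is a constant matrix. In the time $t/\varepsilon$, the damping, the input gain and the noise variance are all of order $\varepsilon$. Thus $\varepsilon\to0$ is the lightly damped limit.

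The system operates in the energy band $\Omega=\{h_0<H<h_1\}$ until its exit time $\tau$. The performance index is

$$\mathcal C_\varepsilon(u)=\mathbb E\Big[\int_0^\tau e^{-\delta t}\ell(x,u)\,dt+e^{-\delta\tau}\psi(H(x_\tau))\Big],\qquad \ell=\tfrac12\big(r(x)+u^\top S(x)u\big). \tag{2}$$

Here $\delta\ge0$, and $\psi$ is affine with $\psi(h_0)=0$ and $\psi(h_1)\ge0$. The level $h_0$ is the target, and $\psi(h_1)$ penalizes an overload.

### 1.1 Related Work

Kölsch, Jané Soneira, Strehle and Hohmann [4] address the noise-free forward problem with the Hamiltonian as initial value function candidate. Following [5], they project the dynamics onto the gradient of the candidate. This yields an explicit multiplier $\Upsilon$ of Sontag type [6]. They then adapt the weights of a basis that is assumed to contain the value function. Energy-shaping controllers have also been tuned numerically [7]. These works leave open whether energy-based controllers can reach the optimum over all controllers.

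In structural dynamics, Zhu and co-workers average a lightly damped system first and then apply dynamic programming to the reduced model [8,9]. The reduction presupposes that the motion is ergodic on the level sets of finitely many known integrals. Rigorous averaging theorems for control likewise use a given splitting into slow and fast variables [10], or a planar flow [11]. Smooth generic Hamiltonian systems, however, are neither integrable nor ergodic [12].

Uncontrolled averaging is treated by Dirichlet forms in [13]. For linear, uniformly elliptic equations with an arbitrary large incompressible drift, Berestycki, Hamel and Nadirashvili [14] showed that the first integrals of Sobolev class govern the limit; see also [15,16]. We take the space of conserved quantities from that work. Its ellipticity assumption excludes mechanical systems driven by random forces, since these act on the momenta only.

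To our knowledge, no limit theorem for (1), (2) with a general phase portrait is available.

### 1.2 Main Contribution

The following results hold under Assumptions 1–3 below, for fixed $\nu>0$ and initial states with bounded density.

Theorem 9 shows that the limit of the optimal cost is given by a conserved quantity $V^\star$. It is the unique bounded solution of the Hamilton-Jacobi-Bellman equation (HJBE) projected onto the conserved quantities. The law $u=-S^{-1}G^\top\nabla V^\star$ is, up to smoothing, sufficient for asymptotic optimality. It is also necessary.

The main difficulty is that the inputs are unbounded, may depend on the whole past, and act in directions without noise. We handle it with a shadow system that reproduces the effect of all ports and resistors through the noise channel.

If $H$ is the only conserved quantity and Assumption 4 holds, the optimal gain for small noise is the multiplier of [4] with its coefficients averaged over the energy surface. A scalar adaptation law finds this gain without basis functions and without knowledge of $J$ (Theorem 13). Proposition 14 bounds the loss of the same law for lossless linear systems with energy cost.

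The optimality statements are asymptotic. They do not solve the noise-free problem at fixed damping, and Section 5.2 shows that removing the noise can change the limit.

### 1.3 Paper Organization

Section 2 introduces conserved quantities and the projected HJBE. Section 3 proves that this equation describes the limit of the full problem. Section 4 treats the adaptation law. Section 5 gives examples, and Section 6 concludes.

### 1.4 Notation

We write $b=J\nabla H$, $f=-R\nabla H$ and $|u|_S^2=u^\top Su$. The flow of $b$ is $\phi_s$, the derivative along $b$ is $\partial_b$, and $\Delta_\Sigma=\operatorname{div}(\Sigma\Sigma^\top\nabla\,\cdot\,)$. Integrals without a stated measure are Lebesgue integrals. The standard mollification of $g$ at scale $\gamma$ is $g_\gamma$. Positive constants $c,C$ never depend on $\varepsilon$ and may change from line to line.

## 2 Projected Optimal Control for Port-Hamiltonian Systems

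The method of [4,5] keeps the balance equation of one function. We keep the balance equations of all conserved quantities. Section 2.1 fixes the setting, Section 2.2 describes these quantities, and Section 2.3 solves the resulting equation.

### 2.1 Setting

**Assumption 1.** The data $H,J,R,G,r,S$ are smooth, with $J=-J^\top$, $R\succeq0$ and $S\succ0$. The Hamiltonian $H\ge0$ is radially unbounded, $h_0$ and $h_1$ are regular values, and $r\ge r_0>0$ on $\bar\Omega$. If $\delta=0$, then $H$ has no critical point in $\bar\Omega$.

**Assumption 2.** $\operatorname{div}b=0$.

This holds for every constant $J$. We multiply $b$ by a cutoff function of $H$ that equals one on $\{H\le h_1+1\}$. The problem is unchanged, and $b$ now has compact support.

**Assumption 3.** We have $\nu>0$, and for some $T>0$

$$A(x):=\frac1T\int_0^TY_s(x)Y_s(x)^\top ds\succ0\quad\text{on }\bar\Omega,\qquad Y_s=(D\phi_s)^{-1}\Sigma. \tag{3}$$

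In other words, the linearization along each lossless motion is controllable from the noise input.

An input is admissible if it is locally square integrable and progressively measurable. The filtration may be any one for which $B$ is a Brownian motion and $x_0$ is known at time zero. Fix $K$, and let $\mathcal P_K$ be the set of probability densities on $\Omega$ that are bounded by $K$. When $x_0$ has density $\rho_0$, the infimum of (2) is denoted by $\mathcal V_\varepsilon(\rho_0)$.

### 2.2 Conserved Quantities

**Definition 1.** The conserved quantities are the elements of
$$\mathcal I=\{F\in W^{1,2}(\Omega):\partial_bF=0\}.$$
We set $\mathcal I_0=\mathcal I\cap W_0^{1,2}(\Omega)\cap L^\infty(\Omega)$.

The space $\mathcal I$ is closed. It is stable under composition with Lipschitz functions and under products of bounded elements.

**Lemma 2.** For $F,\tilde F\in\mathcal I$,

$$\int\nabla F^\top\Sigma\Sigma^\top\nabla\tilde F=\int\nabla F^\top A\nabla\tilde F. \tag{4}$$

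Moreover, let $F\in L^\infty(\mathbb R^n)$ vanish outside $\bar\Omega$. If $\partial_bF=0$ and $\Sigma^\top\nabla F\in L^2$ in the sense of distributions, then $F\in\mathcal I_0$.

*Proof.* In both cases $F\circ\phi_s=F$, and hence $Y_s^\top\nabla F=(\Sigma^\top\nabla F)\circ\phi_s$. The flow preserves $\Omega$ and volume, so a change of variables and averaging over $s$ give (4).

In the second case the same identity shows $A\nabla F\in L^2$. Since $A\succ0$ near $\bar\Omega$, we get $F\in W^{1,2}(\mathbb R^n)$. As $F$ vanishes outside a smooth domain, its trace is zero. ∎

### 2.3 The Projected Hamilton-Jacobi-Bellman Equation

For a saturation level $N\in(0,\infty]$, let

$$\mathcal H_N(x,p)=\max_{|u|_S\le N}\big\{-p^\top(f+Gu)-\ell(x,u)\big\}. \tag{5}$$

This function is convex in $p$. Uniformly in $N$, it satisfies
$$-p^\top f-r/2\le\mathcal H_N(x,p)\le C|p|^2-r_0/4.$$

The *projected HJBE* asks for $V\in\psi(H)+\mathcal I_0$ such that

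$$\int\nu\nabla V^\top A\nabla F+\big(\delta V+\mathcal H_N(x,\nabla V)\big)F=0\qquad\text{for all }F\in\mathcal I_0. \tag{6}$$

By (4), this equation does not depend on $T$. A bounded $V\in\mathcal I$ is a *subsolution* if $V\le\psi(H)$ on $\partial\Omega$ and the left-hand side of (6) is nonpositive for all $F\ge0$ in $\mathcal I_0$.

**Lemma 3.** If $U$ is a subsolution and $V$ is a solution, then $U\le V$.

*Proof.* Let $0<\lambda<1$ and $w=\lambda U-V$, so that $w\le0$ on $\partial\Omega$. Convexity gives
$$\mathcal H_N(x,\nabla V)-\lambda\mathcal H_N(x,\nabla U)\le(1-\lambda)\mathcal H_N\Big(x,\frac{-\nabla w}{1-\lambda}\Big).$$
Test with $F=e^{\Lambda w^+}-1\in\mathcal I_0$ and drop the term $\delta wF\ge0$:
$$\int_{\{w>0\}}\nu\Lambda e^{\Lambda w}\nabla w^\top A\nabla w\le\int\Big(\frac{C|\nabla w|^2}{1-\lambda}-\frac{(1-\lambda)r_0}4\Big)F.$$
For large $\Lambda$, the left-hand side absorbs the gradient term on the right. Hence $F=0$, that is, $\lambda U\le V$. Let $\lambda\to1$. ∎

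**Proposition 4.** For every $N$, equation (6) has exactly one solution $V_N$, and $0\le V_N\le C$. As $N\to\infty$, $V_N\to V^\star:=V_\infty$ in $W^{1,2}$.

*Proof.* Uniqueness follows from Lemma 3. For existence with $N<\infty$, consider the auxiliary problem
$$-\nu\operatorname{div}(A\nabla U)-\tfrac1\varepsilon\partial_bU+\delta U+\mathcal H_N(x,\nabla U)=0,\qquad U=\psi(H)\text{ on }\partial\Omega.$$
A uniformly elliptic Dirichlet problem with at most quadratic gradient growth has a $W^{2,p}$ solution, $p>n$, between any ordered pair of smooth sub- and supersolutions [17]. Zero is a subsolution. If $\delta>0$, a large constant is a supersolution. If $\delta=0$, then $C(2-e^{\Lambda(H-h_1)})$ is one, when first $\Lambda$ and then $C$ are chosen large. We obtain solutions $0\le U_\varepsilon\le C$, with $C$ independent of $N$.

We now use the test function of Boccardo, Murat and Puel [18]. Let $w\in\psi(H)+\mathcal I_0$, $d=U_\varepsilon-w$ and $\beta(s)=se^{\Lambda s^2}$. Since $\partial_bw=0$, we have $\int\beta(d)\,\partial_bU_\varepsilon=0$. Choose $\Lambda$ so large that $c\beta'-C|\beta|\ge c/2$. Testing with $\beta(d)$ then yields

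$$c\|\nabla d\|_2^2\le-\nu\int\beta'(d)\nabla w^\top A\nabla d+C\int(1+|\nabla w|^2)|\beta(d)|. \tag{7}$$

With $w=\psi(H)$, this bounds $U_\varepsilon$ in $W^{1,2}$. A subsequence converges weakly and almost everywhere to some $V_N$. Multiplying the equation by $\varepsilon$ shows $\partial_bV_N=0$. With $w=V_N$, the right-hand side of (7) tends to zero, so the convergence is strong. For $F\in\mathcal I_0$ we have $\int F\,\partial_bU_\varepsilon=0$, and (6) follows in the limit.

Finally, (7) also holds for $d=V_N-w$, uniformly in $N$, because $\beta(d)\in\mathcal I_0$. The same two choices of $w$ show that every sequence $N\to\infty$ has a strongly convergent subsequence. Its limit solves (6) with $N=\infty$, and uniqueness gives the claim. ∎

The lossless system $\dot x=b/\varepsilon+Gu$ has $V^\star$ as a storage function, with output $G^\top\nabla V^\star$. The associated passivity-based law is

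$$k^\star=-S^{-1}G^\top\nabla V^\star\in L^2(\Omega). \tag{8}$$

## 3 From Projected to Optimal Control

The auxiliary equation above is not the HJBE of (1), (2), which may be degenerate. We therefore compare (6) directly with the controlled trajectories. Section 3.1 constructs the shadow system, Section 3.2 passes to the limit, and Section 3.3 proves optimality.

In Sections 3.1 and 3.2 we fix a sequence $\varepsilon\to0$ and initial densities $\rho_0^\varepsilon\in\mathcal P_K$ that converge weakly in $L^2$ to $\rho_0$. We also fix admissible inputs with uniformly bounded costs, so that
$$\mathbb E\int_0^\tau e^{-\delta t}(1+|u|^2)\,dt\le C.$$
Subsequences are taken without further mention.

### 3.1 The Shadow System

The first step is a weighted Gramian construction, as in [19].

**Lemma 5.** There is a smooth $P\succ0$ on $\bar\Omega$ with

$$\partial_bP+Db^\top P+P\,Db-P\Sigma\Sigma^\top P\preceq-P. \tag{9}$$

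*Proof.* Let $g(s)=e^{-s}(1-s/T)$ and $X=\int_0^Tg\,Y_sY_s^\top ds\succ0$. We have $Y_s\circ\phi_t=D\phi_t\,Y_{s+t}$. Differentiating at $t=0$ and integrating by parts gives
$$\partial_bX=Db\,X+X\,Db^\top-\Sigma\Sigma^\top-\int_0^Tg'\,Y_sY_s^\top ds.$$
Since $-g'\ge g$, the matrix $P=X^{-1}$ satisfies (9). ∎

The shadow $z$ starts at $x_0$ and receives the same noise as $x$. It has no resistors and is steered only through the noise channel:

$$dz=\big[\tfrac1\varepsilon b(z)+\Sigma v\big]dt+\sqrt{2\nu}\,\Sigma\,dB,\qquad v=\tfrac12\Sigma^\top P(x)\zeta,\qquad\zeta=\frac{x-z}\varepsilon. \tag{10}$$

Let $\tau'$ be the minimum of $\tau$ and the first time at which $|x-z|=\varepsilon^{1/3}$. After $\tau'$ we set $v=0$. Steering one copy of a diffusion towards another and removing the steering by Girsanov's theorem is known from asymptotic coupling [20].

For integers $M\ge2$, define
$$L_t=\exp\Big(\int_0^t\frac{v^\top dB}{\sqrt{2\nu}}+\int_0^t\frac{|v|^2}{4\nu}ds\Big),\qquad\theta=\min\big\{\tau',\,M,\,\inf\{t:L_t\ge M\}\big\}.$$

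**Proposition 6.** For small $\varepsilon$, the following hold with $C$ independent of $M$.

1. $\mathbb E\int_0^\theta e^{-\delta t}|\zeta|^2dt\le C$.
2. $\mathbb E[e^{-\delta\theta};\,\theta<\tau]\le C/\log M+C\varepsilon^{1/3}$.
3. For every square integrable process $a$, the measure $g\mapsto\mathbb E\int_0^\theta e^{-\delta t}a_t\,g(z_t)\,dt$ has a density $\rho_\varepsilon[a]$. Moreover,
$$\rho_\varepsilon[1]\le KM^2,\qquad\|\rho_\varepsilon[a]\|_2^2\le KM^2\,\mathbb E\int_0^\theta e^{-\delta t}|a|^2dt.$$

*Proof.* The noise cancels in $x-z$. Before $\tau'$ we therefore have

$$\varepsilon\dot\zeta=Db(x)\zeta+f+Gu-\Sigma v+O(\varepsilon|\zeta|^2). \tag{11}$$

Let $Q=\zeta^\top P(x)\zeta$. By Itô's formula and (9), the drift of $\varepsilon Q$ is at most
$$-Q+C\varepsilon|\zeta|^3+C\big(|\zeta|+\varepsilon|\zeta|^2\big)(1+|u|).$$
Since $\varepsilon|\zeta|\le\varepsilon^{1/3}$, this is at most $-Q/2+C(1+|u|^2)$. Hence
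$$\varepsilon\,\mathbb E[e^{-\delta\theta}Q_\theta]+\tfrac12\mathbb E\int_0^\theta e^{-\delta t}Q\,dt\le C,$$
which proves claim 1.

The event $\theta<\tau$ has three possible causes.

- If $|x_\theta-z_\theta|=\varepsilon^{1/3}$, then $\varepsilon Q_\theta\ge c\varepsilon^{-1/3}$. This contributes at most $C\varepsilon^{1/3}$.
- The case $\theta=M$ contributes at most $C/M$, because $Me^{-\delta M}\mathbb P(\tau>M)\le\mathbb E\int_0^\tau e^{-\delta t}dt$.
- The drift of $\log(1+L)$ is at most $C|v|^2$. By claim 1, $\mathbb E[e^{-\delta\theta}\log(1+L_\theta)]\le C$, so the case $L_\theta=M$ contributes at most $C/\log M$.

This proves claim 2.

For fixed $\varepsilon$ the process $v$ is bounded. By Girsanov's theorem, under the measure $L_M^{-1}\mathbb P$ the shadow solves (10) on $[0,M]$ with $v=0$ and a new Brownian motion. The stochastic flow of that equation preserves volume, so $z_t$ then has density at most $K$. Since $L_t\le M$ for $t<\theta$, we obtain $\mathbb E[g(z_t);\,t<\theta]\le KM\int g$ for $g\ge0$. Integration over $t\le M$ gives the first bound of claim 3. The Cauchy-Schwarz inequality gives the second. ∎

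### 3.2 Limits of the Occupation Measures

We use Friedrichs' commutator lemma [21, Lemma II.1]: if $g\in L^2(\mathbb R^n)$, then $\partial_b(g_\gamma)-(\partial_bg)_\gamma\to0$ in $L^2$ as $\gamma\to0$.

An adapted, absolutely continuous process $a$ is called a *slow weight* if $a_0$ is deterministic, $0\le a\le C$ and $|\dot a|\le C$.

**Proposition 7.** Fix $M$ and a slow weight $a$. Then $\Sigma^\top\nabla\rho_\varepsilon[a]$ is bounded in $L^2$, and every weak limit of $\rho_\varepsilon[a]$ lies in $\mathcal I_0$.

*Proof.* Write $\rho=\rho_\varepsilon[a]$. Itô's formula for $e^{-\delta t}a_tg(z_t)$ with smooth $g$ gives, in distributions,

$$\delta\rho+\tfrac1\varepsilon\partial_b\rho-\nu\Delta_\Sigma\rho+\operatorname{div}(\Sigma\rho_\varepsilon[av])=a_0\rho_0^\varepsilon+\rho_\varepsilon[\dot a]-\pi_\varepsilon. \tag{12}$$

Here $\pi_\varepsilon(g)=\mathbb E[e^{-\delta\theta}a_\theta g(z_\theta)]$ is a nonnegative measure of bounded mass.

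Mollify (12), multiply by $\rho_\gamma\ge0$ and integrate. The terms with $\delta$ and $\pi_\varepsilon$ have a favorable sign. For fixed $\varepsilon$, the transport term tends to zero as $\gamma\to0$, by the commutator lemma and $\int\rho_\gamma\partial_b\rho_\gamma=0$. Thus
$$\nu\|\Sigma^\top\nabla\rho_\gamma\|_2^2\le\|\rho_\varepsilon[av]\|_2\,\|\Sigma^\top\nabla\rho_\gamma\|_2+\|a_0\rho_0^\varepsilon+\rho_\varepsilon[\dot a]\|_2\,\|\rho\|_2+o(1).$$
Proposition 6 now gives the first claim.

A weak limit is bounded and vanishes outside $\bar\Omega$, since $|x-z|\le\varepsilon^{1/3}$. Multiplying (12) by $\varepsilon$ shows that $\partial_b$ annihilates it. Lemma 2 completes the proof. ∎

Consider the occupation measures $g\mapsto\mathbb E\int_0^\theta e^{-\delta t}g(x,u,\zeta)\,dt$. Their masses and second moments are bounded. After a diagonal extraction they converge, for every $M$, to measures $\mu^M$ that increase with $M$. The convergence holds for all continuous integrands with linear growth in $(u,\zeta)$.

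Since $|x-z|\to0$, the $x$-marginal of $\mu^M$ has the density $\rho^M=\lim\rho_\varepsilon[1]$, which lies in $\mathcal I_0$. Likewise, $\rho_\varepsilon[v]$ converges weakly in $L^2$ to the $x$-marginal of $v\mu^M$. Define

$$\mathcal B^M(F)=\int F\rho_0+\int\big[\nabla F^\top(f+Gu)-\delta F\big]d\mu^M-\nu\int\nabla F^\top A\nabla\rho^M. \tag{13}$$

This functional is continuous on $W^{1,2}$, because $\rho^M$ is bounded.

**Proposition 8.** For all nonnegative $F\in\mathcal I_0$,

$$0\le\mathcal B^M(F)\le C\|F\|_\infty/\log M. \tag{14}$$

*Proof.* Multiplying $F$ by cutoff functions of $H$ approximates it in $W^{1,2}$. We may therefore assume that $F$ has compact support in $\Omega$.

Test (12) for $a=1$ with $F_\gamma$. If $\theta=\tau$, then $z_\theta$ is within $\varepsilon^{1/3}$ of $\partial\Omega$, and so $F_\gamma(z_\theta)=0$ for small $\varepsilon$ and $\gamma$. Hence
$$0\le\pi_\varepsilon(F_\gamma)\le\|F\|_\infty\,\mathbb E[e^{-\delta\theta};\,\theta<\tau].$$
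Let $\gamma\to0$. The transport term disappears because $\partial_bF_\gamma\to0$ in $L^2$. Next let $\varepsilon\to0$, using Propositions 6 and 7 and identity (4). This proves (14) with $\Sigma v$ in place of $f+Gu$ in (13).

It remains to show that the shadow input and the true forces act equally on conserved quantities:

$$\int\nabla F^\top(f+Gu-\Sigma v)\,d\mu^M=0. \tag{15}$$

Let $\xi$ be a smooth vector field. Apply Itô's formula to $\varepsilon e^{-\delta t}\xi(x)^\top\zeta$ on $[0,\theta]$ and use (11). The boundary term is $O(\varepsilon^{1/3})$. The remainders are $O(\varepsilon(1+|u|^2+|\zeta|^2))$, so they contribute $O(\varepsilon)$. In the limit,
$$\int\big[(\partial_b\xi+Db^\top\xi)^\top\zeta+\xi^\top(f+Gu-\Sigma v)\big]d\mu^M=0.$$
Choose $\xi=(\nabla F)_\gamma$. Differentiating $\partial_bF=0$ gives $\partial_b\nabla F=-Db^\top\nabla F$. The commutator lemma therefore shows that $\partial_b\xi+Db^\top\xi\to0$ in $L^2$. Since $\rho^M$ is bounded and $\mu^M$ has finite second moments, (15) follows. ∎

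### 3.3 Optimality of the Passivity-Based Law

Let $\mu_\varepsilon$ denote the full occupation measure $g\mapsto\mathbb E\int_0^\tau e^{-\delta t}g(x,u)\,dt$.

**Theorem 9.** Let Assumptions 1–3 hold.

1. As $\varepsilon\to0$, $\mathcal V_\varepsilon(\rho_0)\to\int V^\star\rho_0$ uniformly over $\rho_0\in\mathcal P_K$.
2. There are smooth feedbacks $k_N$, independent of $\varepsilon$, such that $k_N\to k^\star$ in $L^2$ and
$$\lim_{N\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_{\rho_0\in\mathcal P_K}\big(\mathcal C_\varepsilon(k_N)-\mathcal V_\varepsilon(\rho_0)\big)=0.$$
If $k^\star$ is Lipschitz, then $k^\star$ itself has vanishing excess cost as $\varepsilon\to0$.
3. Let $\rho_0\in\mathcal P_K$, and let $u_\varepsilon$ be any admissible inputs with $\mathcal C_\varepsilon(u_\varepsilon)-\mathcal V_\varepsilon(\rho_0)\to0$. Then every weak limit of $\mu_\varepsilon$ has an absolutely continuous $x$-marginal and is concentrated on $\{u=k^\star(x)\}$.

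*Proof.* Take any sequence as in Section 3.1. We may assume that $\mu_\varepsilon$ converges weakly to some $\mu$, and that the terminal costs in (2) converge to some $\Psi_\infty$. From now on, $\mu^M$ denotes its marginal in $(x,u)$, so that $\mu^M\le\mu$.

*A cost identity.* Itô's formula for $e^{-\delta t}\psi(H(x_t))$ contains no term in $1/\varepsilon$. Passing to the limit, integrating by parts and using (4) gives
$$\mathcal B^M(\psi(H))=\lim\mathbb E\big[e^{-\delta\theta}\psi(H(x_\theta))\big]=\Psi_\infty+O(1/\log M).$$
Apply (14) to the positive and negative parts of $V_N-\psi(H)$. This shows $\mathcal B^M(V_N)=\Psi_\infty+O(1/\log M)$. Now insert $F=\rho^M$ into (6) to obtain

$$\Psi_\infty+\int\ell\,d\mu^M=\int V_N\rho_0+\int\Gamma_N\,d\mu^M+O(1/\log M), \tag{16}$$

where
$$\Gamma_N(x,u)=\mathcal H_N(x,\nabla V_N)+\nabla V_N^\top(f+Gu)+\ell(x,u).$$
In particular, $\Gamma_\infty=\frac12|u-k^\star(x)|_S^2$.

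*Lower bound.* Lower semicontinuity and (16) with $N=\infty$ give

$$\liminf\mathcal C_\varepsilon\ge\int V^\star\rho_0+\int\ell\,d(\mu-\mu^M)+\int\Gamma_\infty\,d\mu^M-\frac C{\log M}. \tag{17}$$

Both middle terms are nonnegative. Hence $\liminf\mathcal C_\varepsilon\ge\int V^\star\rho_0$.

*Upper bound.* Let $u=k(x)$, where $k$ is Lipschitz and $|k|_S\le N<\infty$. By Lemma 15 in the appendix, the costs are bounded and $\|\rho^M\|_1\le C_N$. The same lemma and Proposition 6 show that $\mu-\mu^M$ has mass $O(1/\log M)$.

The inequality $\mathcal B^M(\rho^M)\ge0$ from (14) implies
$$c\|\nabla\rho^M\|_2^2\le K\|\rho^M\|_1+C_N\|\rho^M\|_2\|\nabla\rho^M\|_2.$$
Combine it with the interpolation inequality $\|\rho\|_2\le\eta\|\nabla\rho\|_2+C_\eta\|\rho\|_1$ for small $\eta$. This yields $\|\rho^M\|_2\le C_N$, independently of $M$, $k$ and $\rho_0$. The measure $\mu^M$ is carried by the graph of $k$, so letting $M\to\infty$ in (16) gives
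$$\limsup\mathcal C_\varepsilon(k)\le\int V_N\rho_0+C_N\|\Gamma_N(\cdot,k)\|_2.$$

The function $\Gamma_N(x,\cdot)$ vanishes at $\hat k_N(x)$, the radial saturation of $-S^{-1}G^\top\nabla V_N$ at level $N$. Approximate $\hat k_N$ almost everywhere by smooth feedbacks with $|k|_S\le N$. By dominated convergence, one of them, $k_N$, satisfies
$$C_N\|\Gamma_N(\cdot,k_N)\|_2+\|k_N-\hat k_N\|_2\le1/N.$$
By Proposition 4, $V_N\to V^\star$ and $k_N\to k^\star$ in $L^2$. If $k^\star$ is Lipschitz, use (16) with $N=\infty$ and $u=k^\star$ instead.

Every sequence of initial densities in $\mathcal P_K$ has a weakly convergent subsequence. The two bounds are therefore uniform on $\mathcal P_K$, which proves claims 1 and 2.

In the situation of claim 3, both middle terms of (17) are at most $C/\log M$. Since $\ell\ge r_0/2$, the measures $\mu^M$ increase to $\mu$. Thus $\mu$ has an absolutely continuous $x$-marginal, and $\int\Gamma_\infty\,d\mu=0$. ∎

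## 4 Time-Continuous Learning of the Optimal Gain

Section 4.1 determines when the Hamiltonian alone suffices to build $V^\star$. Section 4.2 shows that the optimal gain can then be learned online.

**Assumption 4.** We have $\delta=0$ and $h_0>0$. The functions $H$ and $r$ are positive definite, $\nabla^2H(0)\succ0$, and the noise-free system is zero-state detectable.

### 4.1 The Hamiltonian as Value Function Candidate

Let $\langle g\rangle(h)$ be the mean of $g$ over $\{H=h\}$ with respect to surface measure divided by $|\nabla H|$.

We say that *$H$ is the only conserved quantity* if every $F\in\mathcal I$ is a function of $H$. This holds if $\phi_s$ is ergodic on almost every energy surface. For general flows, the absence of Sobolev first integrals is a weaker property than ergodicity [16].

**Proposition 10.** Under Assumptions 1–4, $V^\star$ is a function of $H$ for every state weight $r$ if and only if $H$ is the only conserved quantity.

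*Proof.* Sufficiency follows from $V^\star\in\mathcal I$.

For necessity, restrict (6) to solutions and test functions that are functions of $H$. The restricted equation depends on $r$ only through $\langle r\rangle$. By the proof of Lemma 3, it has at most one solution. Hence the weights $r$ and $r+s(g-\langle g\rangle(H))$ on $\bar\Omega$ have the same $V^\star$, for smooth $g$ and small $s$. Subtracting their equations (6) gives $\int(g-\langle g\rangle(H))F=0$ for all $F\in\mathcal I_0$. So every such $F$ is a function of $H$. Truncation and multiplication by cutoff functions of $H$ extend this to $\mathcal I$. ∎

For the candidate $H$, the multiplier $\Upsilon(x)$ of [4] is the positive root of
$$q(x,\kappa)=\tfrac12r+\kappa f_\Upsilon-\tfrac12\kappa^2S_\Upsilon,\qquad f_\Upsilon=-\nabla H^\top R\nabla H,\qquad S_\Upsilon=y^\top S^{-1}y.$$
We average first and take the root afterwards:

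$$\kappa^\star(h)=\frac{\langle r\rangle}{\sqrt{\langle f_\Upsilon\rangle^2+\langle r\rangle\langle S_\Upsilon\rangle}-\langle f_\Upsilon\rangle},\qquad\Psi(h)=\int_{h_0}^h\kappa^\star(s)\,ds. \tag{18}$$

The denominator is positive. Otherwise $y$ and $R\nabla H$ would vanish on a whole energy surface, which contradicts detectability. Thus $\kappa^\star$ is smooth and positive on $[h_0,h_1]$, even if $H$ is not a control-Lyapunov function.

### 4.2 Adaptation of the Gain

The averages in (18) need not be computed. Consider the controller

$$u=-\kappa S^{-1}y,\qquad\dot\kappa=\frac\alpha{H(x)}\,q(x,\kappa)-\kappa,\qquad\kappa_0=1, \tag{19}$$

with learning rate $\alpha>0$. It integrates the signed HJBE residual, in the manner of temporal-difference learning, whereas [4] descends the squared residual. It does not use $J$.

**Proposition 11.** Under Assumptions 1 and 4, consider (1), (19) on $\mathbb R^n$ with $\nu=0$. For all $\varepsilon,\alpha>0$ and $x_0\ne0$, the gain stays positive and bounded, $H$ is nonincreasing, and $x_t\to0$.

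*Proof.* At $\kappa=0$ we have $\dot\kappa>0$. Hence $\kappa>0$ and $\dot H=f_\Upsilon-\kappa S_\Upsilon\le0$. The ratios $r/H$, $f_\Upsilon/H$ and $S_\Upsilon/H$ are bounded on $\{0<H\le H(x_0)\}$. So $\kappa$ is bounded, $H$ stays positive, and the solution is global.

Suppose $H\to h>0$. Then $\kappa$ is bounded away from zero. By LaSalle's principle there is a motion in $\{H=h\}$ with $y=0$ and $u=0$. This contradicts detectability. ∎

**Lemma 12.** Let Assumptions 1–4 hold, and let $H$ be the only conserved quantity. For $\rho_0\in\mathcal P_K$, uniformly bounded inputs, a slow weight $a$ and a continuous $g$,
$$\lim_{\varepsilon\to0}\mathbb E\int_0^\tau a_t\big(g(x_t)-\langle g\rangle(H(x_t))\big)dt=0.$$

*Proof.* The costs are bounded by Lemma 15. By Proposition 7, every weak limit of $\rho_\varepsilon[a]$ is a function of $H$. The integral up to $\theta$ therefore tends to zero. By Lemma 15 and Proposition 6, the remainder is $O(1/\log M)+o(1)$. Let $M\to\infty$. ∎

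**Theorem 13.** Let Assumptions 1–4 hold, and let $H$ be the only conserved quantity. Suppose $\psi(h_1)\ge\Psi(h_1)$, and fix $h_2\in(h_0,h_1)$. There is a constant $C$, independent of $J$, $\nu$ and $\alpha$, with the following property. If $\nu+1/\alpha\le1/C$ and $\rho_0\in\mathcal P_K$ is supported in $\{H\le h_2\}$, then the controller (19) satisfies

$$\int\Psi(H)\rho_0-C\nu\ \le\ \lim_{\varepsilon\to0}\mathcal V_\varepsilon(\rho_0)\ \le\ \limsup_{\varepsilon\to0}\mathcal C_\varepsilon(u)\ \le\ \int\Psi(H)\rho_0+C\Big(\nu+\frac1\alpha\Big).$$

The static law $u=-\kappa^\star(H)S^{-1}y$ satisfies the same bounds without the term $1/\alpha$.

*Proof.* For the lower bound, insert $\lambda\Psi(H)$ with $0<\lambda<1$ into (6). A test function $F\ge0$ is a function of $H$. By (4) and (18), the left-hand side is therefore at most
$$\int\big(C\nu-\tfrac12(1-\lambda)r_0\big)F.$$
So $\lambda=1-2C\nu/r_0$ gives a subsolution. Lemma 3 and Theorem 9 yield the first inequality.

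For the upper bound, choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[h_0,h_2]$ and $\chi(h_1)=\psi(h_1)$. Set $d=\kappa-\kappa^\star(H)$ and
$$U(x,\kappa)=\Psi(H)+\chi(H)+\frac{c_0}\alpha d^2.$$
Then $U\ge\psi(H)$ on $\partial\Omega$.

Since $U$ depends on $x$ only through $H$, its drift contains no term in $1/\varepsilon$. The sum of this drift and $\ell$ is a cubic polynomial in $\kappa$, with coefficients continuous in $x$. For fixed $\alpha$, the powers of $\kappa$ are slow weights and the input is bounded. By Lemma 12, the coefficients may be replaced by their averages, with an error $o(1)$ in the expected integral.

After averaging, the terms are as follows.

- The first-order part of $\Psi(H)$, together with $\ell$, gives $\frac12\langle S_\Upsilon\rangle d^2$.
- The first-order part of $\chi(H)$ is nonpositive, because $\kappa\ge0$.
- We have $\langle q\rangle=-\frac12d\,\big(\langle S_\Upsilon\rangle\kappa+\langle r\rangle/\kappa^\star\big)$. The term $\alpha q/H$ in (19) therefore contributes at most $-c_0\langle r\rangle d^2/(H\kappa^\star)$.
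- For $\nu\le1$, all other terms are at most $C\nu+C(1+d^2)/\alpha$.

Choose $c_0$ such that $c_0\langle r\rangle/(H\kappa^\star)\ge\frac12\langle S_\Upsilon\rangle+1$. For $\alpha\ge C$, the sum is then at most $C(\nu+1/\alpha)$. Itô's formula gives
$$\mathcal C_\varepsilon(u)\le\int\Psi(H)\rho_0+\frac C\alpha+C\Big(\nu+\frac1\alpha\Big)\mathbb E\tau+o(1).$$
By Lemma 15 the cost is finite, and $\mathbb E\tau\le2\mathcal C_\varepsilon(u)/r_0$. Rearranging proves the claim. For the static law, the same computation applies with $d=0$ and without the last term of $U$. ∎

**Remark.** The order of averaging and taking the root matters. Consider the undamped harmonic oscillator with force input, $r=2H$ and $S=1$. The pointwise multiplier gives $u=-\sqrt{2H}\operatorname{sgn}y$. Its mean cost rate is $2h$ and its mean extracted power is $4h/\pi$, so it pays $\pi/2$ per unit of energy. The gain (18) pays $\kappa^\star=\sqrt2$.

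## 5 Examples

### 5.1 Linear Example

Linear systems conserve every modal energy, so Theorem 13 does not apply when there are several modes. For energy cost, the loss of (19) is nevertheless bounded independently of their number.

**Proposition 14.** Let $\nu=\delta=0$, $H=\frac12|x|^2$, $R=0$ and $r=|x|^2$. Let $J,G,S$ be constant, with $(J,G)$ controllable. For $x_0\ne0$, let $\mathcal R_{\varepsilon,\alpha}$ be the ratio of the infinite-horizon cost of (19) to the optimal infinite-horizon cost. Then
$$\limsup_{\alpha\to\infty}\ \limsup_{\varepsilon\to0}\ \mathcal R_{\varepsilon,\alpha}\le\sqrt{\pi/2}<1.26.$$

*Proof.* Let $Z$ be the time average of $e^{-Js}GS^{-1}G^\top e^{Js}$. Controllability gives $Z\succ0$. Set $\xi=e^{-Jt/\varepsilon}x$, $E=|\xi|^2$ and $D=\xi^\top Z\xi$. By classical averaging [22, Ch. 10], the closed loop and its accumulated cost converge on bounded time intervals to those of
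$$\dot\xi=-\kappa Z\xi,\qquad\dot\kappa=\alpha(1-\kappa^2D/E)-\kappa,\qquad\ell=\tfrac12(E+\kappa^2D).$$
For fixed $\alpha$, the true gain stays in a compact subset of $(0,\infty)$ that does not depend on $\varepsilon$. By homogeneity in $x$ and averaging on unit intervals, $|x|$ decays exponentially, uniformly for small $\varepsilon$. Hence the infinite-horizon costs converge too.

In the averaged system, the bounds on $\kappa$ and the decay rate are uniform in $\alpha\ge1$. As $\alpha\to\infty$, Tikhonov's theorem [22, Ch. 11] gives $\kappa\to\sqrt{E/D}$. With $s=\int\kappa\,dt$ we have $\xi=e^{-Zs}x_0$, and the cost tends to
$$\int_0^\infty\sqrt{ED}\,ds\le\Big(\int_0^\infty s^{-1/2}E\,ds\int_0^\infty s^{1/2}D\,ds\Big)^{1/2}=\sqrt{\frac\pi2}\cdot\frac12x_0^\top Z^{-1/2}x_0.$$

The optimal cost is $\frac12x_0^\top\Pi_\varepsilon x_0$, where
$$\varepsilon^{-1}(\Pi_\varepsilon J-J\Pi_\varepsilon)-\Pi_\varepsilon GS^{-1}G^\top\Pi_\varepsilon+I=0.$$
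The matrices $\Pi_\varepsilon\succeq0$ are bounded, by the uniform decay above. Every limit $\Pi$ thus commutes with $J$. Conjugating the equation by $e^{Js}$ and averaging over $s$ removes the commutator and leaves $\Pi Z\Pi=I$. Hence $\Pi=Z^{-1/2}$. ∎

### 5.2 Nonlinear Examples

*Oscillator chains.* Let $H=\frac12|p|^2+U(q)$ with canonical $J$. Suppose that $\nabla^2U$ is tridiagonal and that its off-diagonal entries never vanish. The Fermi-Pasta-Ulam chain with hardening springs is an example. Let a scalar random force act on the first mass.

A null vector of $A$ yields a solution of $\ddot\xi=-\nabla^2U(q(s))\xi$ with $\xi_1\equiv0$. The rows of this equation successively give $\xi_2\equiv0$, $\xi_3\equiv0$, and so on. Thus Assumptions 2 and 3 hold. Under Assumption 1, Theorem 9 applies to any placement of actuators and dampers, although the phase portrait is unknown.

*Ergodic interconnections.* For $n\ge4$, the sphere $S^{n-1}$ carries a smooth ergodic volume-preserving flow [23]. Let $H=\frac12|x|^2$, and let $b$ be the homogeneous extension of this vector field, cut off near the origin. With $J=(bx^\top-xb^\top)/|x|^2$, the Hamiltonian is the only conserved quantity. For $R=0$, $r=|x|^2$, $S=1$ and a single port $y=x_1$, the static law of Theorem 13 is $u=-\sqrt n\,x_1$.

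*Non-integrable systems with further conserved quantities.* Let $H^0=\sum_{j=1}^2(I_j+I_j^2/2)$ with $I_j=\frac12(q_j^2+p_j^2)$ and canonical $J$, and let $h_0>0$. The frequencies are $\omega_j=1+I_j$. Fix a compact set $\mathcal D$ of positive measure, consisting of uniformly Diophantine numbers close to one.

Let $H$ be sufficiently $C^\infty$-close to $H^0$. Pöschel's KAM theorem [24] provides a $C^1$ function $\sigma$, close to $\omega_2/\omega_1$ on the part of $\bar\Omega$ where this ratio is near one. Every point with $\sigma\in\mathcal D$ lies on an invariant torus on which $\sigma$ is constant. Consider
$$F=\min\big\{|\mathcal D\cap(-\infty,\sigma]|,\ |\mathcal D\cap[\sigma,\infty)|\big\},$$
extended by zero. Along an orbit, $\sigma$ can neither enter nor leave $\mathcal D$. So $F$ is Lipschitz and conserved, and it is not a function of $H$. By Proposition 10, the reduction to the energy gives a wrong value function for some $r$. Non-integrability alone therefore does not justify that reduction.

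*The role of the noise.* Let $n=3$, $H=\frac12|x|^2$, $b=x_3(-x_2,x_1,0)^\top$, $R=0$ and $G=S=\Sigma=I$. Take $\delta=0$, $h_0>0$, $\psi(h_1)\ge h_1-h_0$ and $r=|x|^2+\frac34(x_1^2-x_2^2)$. All conserved quantities are axisymmetric, so the last term of $r$ drops out of (6). Hence $H-h_0$ is a subsolution, and $V^\star\ge H-h_0$ for every $\nu>0$.

Without noise, start with $0<|x_3|<\eta$. Wait for at most one revolution and then brake $x_3$ to zero with a unit input, timed so that the state stops on the $x_2$-axis. Afterwards apply $u=-x/2$. The cost is at most $\frac12(H-h_0)+O(\eta)+o(1)$. The limits $\varepsilon\to0$ and $\nu\to0$ thus do not commute.

## 6 Conclusion

For lightly damped, volume-preserving port-Hamiltonian systems on a compact energy band, with noise satisfying Assumption 3, the optimal controller for a prescribed index of the form (2) becomes passivity-based in the limit. Its storage function is a conserved quantity, whatever the phase portrait. When energy is the only conserved quantity, the Hamiltonian is the correct value function candidate up to reparameterization. The remaining gain can then be learned by one scalar differential equation, up to an error of order $\nu+1/\alpha$.

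Theorem 9 gives no rate of convergence and does not cover individual initial states. It also provides no way to compute the conserved quantities of a given system. These questions remain open, as does the case of interconnections that do not preserve volume.

## Appendix: Exit Times

**Lemma 15.** Let Assumptions 1–3 hold and let $|u|_S\le N<\infty$. For small $\varepsilon$ and every bounded stopping time $\theta\le\tau$,
$$\mathbb E\int_\theta^\tau e^{-\delta t}dt\le C_N\,\mathbb E[e^{-\delta\theta};\,\theta<\tau].$$

*Proof.* For $\delta>0$, take $C_N=1/\delta$. For $\delta=0$, let
$$g=\nu\Lambda^2e^{\Lambda H}|\Sigma^\top\nabla H|^2,\qquad\chi=\int_0^T(1-s/T)\,g\circ\phi_s\,ds.$$
Then $g+\partial_b\chi$ is the mean of $g\circ\phi_s$ over $[0,T]$, which equals $\nu\Lambda^2e^{\Lambda H}\nabla H^\top A\nabla H$. Since $\nabla H\ne0$ on $\bar\Omega$, the drift of $e^{\Lambda H}+\varepsilon\chi$ is at least
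$$e^{\Lambda H}(c\Lambda^2-C_N\Lambda)-C_{N,\Lambda}\,\varepsilon.$$
This exceeds one for large $\Lambda$ and small $\varepsilon$. The function $e^{\Lambda H}+\varepsilon\chi$ is bounded on $\bar\Omega$, so Itô's formula between $\theta$ and $\tau$ gives the claim. ∎
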